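# Matrices with weakly dependent noise: the limits of the stochastic sin Θ theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Rourke, Vu and Wang proved that noise $E$ with independent Gaussian entries rotates the leading singular vector of a low-rank $n\times n$ matrix by at most $\operatorname{polylog}(n)/\delta+O(\|E\|/\sigma)$, where $\sigma$ is the top singular value and $\delta$ is the gap below it. They expected this estimate to survive weak dependence. We determine how much of it survives in two standard models. If the entries are $k$-wise independent standard Gaussians, one must add the term $\|E\|^m/(\sigma^{m-1}\delta)$ with $m=\lfloor k/2\rfloor+1$, and this exponent is sharp for every $k\ge2$. The least amount of independence that restores the original estimate has order $1+\log n/\log(\sigma/\sqrt n)$. For isotropic log-concave noise the sharp exponent is $m=3$, and it is $m=4$ if the law of the noise is also symmetric.

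## 1. Introduction

Let $A$ be a deterministic real $n\times n$ matrix of small rank $r$, and suppose that we observe
$$\widetilde A=A+E,$$
where $E$ is random noise. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$ and $u_i,v_i$ for its singular vectors. Tildes denote the same objects for $\widetilde A$. Put
$$\sigma=\sigma_1,\qquad \delta=\sigma_1-\sigma_2>0,\qquad \Theta=\max\{\sin\angle(u_1,\widetilde u_1),\ \sin\angle(v_1,\widetilde v_1)\}.$$
In this introduction $r$ is fixed and $n\to\infty$.

The Davis–Kahan–Wedin theorem [8, 22] gives, for every $E$,
$$\Theta\lesssim \frac{\|E\|}{\delta}.\tag{1}$$
Following Vu [20], O'Rourke, Vu and Wang [15] showed that if the bilinear forms $x^TEy$ are concentrated, then with high probability
$$\Theta\lesssim \frac{\operatorname{polylog} n}{\delta}+\frac{\|E\|}{\sigma}+\frac{\|E\|^2}{\sigma\delta}.\tag{2}$$
In [16] they removed the last term for noise with independent standard Gaussian entries:
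$$\Theta\lesssim \frac{\operatorname{polylog} n}{\delta}+\frac{\|E\|}{\sigma}.\tag{3}$$
The gain is largest when $\sigma$ is a large constant multiple of $\|E\|\asymp\sqrt n$. There (1) and (2) need a gap of order $\sqrt n$, while (3) needs only a polylogarithmic gap.

The introduction of [16] records the expectation that (3) persists under a small amount of dependence, without specifying a model. We show that it fails under two standard interpretations, and we find the correct replacement in each. Recall that random variables are *$k$-wise independent* if every $k$ of them are independent.

**Theorem 1 (Simplified asymptotic version).** *Fix $k,r\ge2$, let $m=\lfloor k/2\rfloor+1$, and assume $\sigma\ge C(k,r)\sqrt n$. If the entries of $E$ are $k$-wise independent standard Gaussians, then with probability $1-o(1)$,*
$$\Theta\lesssim \frac{\sqrt{\log n}}{\delta}+\frac{\|E\|}{\sigma}+\frac{\|E\|^m}{\sigma^{m-1}\delta}.\tag{4}$$
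*Conversely, let $A$ be any matrix of rank $r$ with $\|u_1\|_\infty\le1/2$ and $n^{m/2}/\sigma^{m-1}\to\infty$. There is such a noise matrix for which, with probability $1-o(1)$,*
$$\|E\|\le4\sqrt n\qquad\text{and}\qquad \Theta\gtrsim\min\Big\{1,\frac{\|E\|^m}{\sigma^{m-1}\delta}\Big\}.$$

Thus (1), (2) and (3) are the cases $m=1$, $m=2$ and $m=\infty$ of one family of bounds, and every intermediate exponent occurs. At a large constant signal-to-noise ratio, a fixed amount of independence improves the classical bound (1) by only a constant factor.

We also let $k$ grow with $n$, and find the order of independence at which (3) returns. Finally, we show that (4) describes isotropic log-concave noise, with $m=3$ in general and $m=4$ for symmetric laws.

## 2. Main results

For an integer $m\ge2$, write
$$\beta_m=\frac{n^{m/2}}{\sigma^{m-1}}.$$
When $\|E\|\asymp\sqrt n$, the last term of (4) has order $\beta_m/\delta$. It therefore matters only when $\beta_m$ is large.

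### 2.1. Noise with limited independence

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $2\le k\le n$, let the entries of $E$ be $k$-wise independent standard Gaussians, and assume $\sigma\ge C\sqrt n$. For every $t\ge1$, with probability at least $1-r^2t^{-2}e^{-k}$,*
$$\Theta\le C\left(\frac{rt\sqrt k}{\delta}+\frac{\|E\|}{\sigma}+\frac{\|E\|}{\delta}\Big(\frac{2\|E\|}{\sigma}\Big)^{\lfloor k/2\rfloor}\right).$$

**Theorem 3 (Lower bound for fixed $k$).** *Let $k,r\ge2$ and $m=\lfloor k/2\rfloor+1$. There are $C,c>0$, depending only on $k$ and $r$, with the following property. Let $A$ have rank $r$, with $\sigma\ge C\sqrt n$ and $\|u_1\|_\infty\le1/2$. Then there is a random matrix $E$ with $k$-wise independent standard Gaussian entries such that, with probability at least $1-C\beta_m^{-2}$,*
$$\|E\|\le4\sqrt n\qquad\text{and}\qquad\Theta\ge c\min\{1,\beta_m/\delta\}.$$

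The entries of this matrix split into two groups, each of which is jointly independent. So for unit vectors $x,y$, the form $x^TEy$ is a sum of two centered Gaussian variables of variance at most one. In particular, the example has the concentration property used for (2).

**Theorem 4 (Lower bound for growing $k$).** *There are absolute constants $C,c>0$ with the following property. Let $A=\operatorname{diag}(\sigma,\sigma-\delta,0,\dots,0)$, where $0<\delta<\sigma=\lambda\sqrt n$ and $\lambda\ge C$. If*
$$2\le k\le c\,\frac{\log n}{\log\lambda},$$
*then there is a random matrix $E$ with $k$-wise independent standard Gaussian entries such that, with probability at least $1-Cn^{-1/50}$,*
$$\|E\|\le4\sqrt n\qquad\text{and}\qquad\Theta\ge c\min\{1,n^{1/20}/\delta\}.$$

These theorems locate the threshold for (3) among $k$-wise independent Gaussian matrices that have norm at most $4\sqrt n$ with high probability. Let $\lambda=\sigma/\sqrt n$ exceed a large absolute constant.

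- If $k\ge2+2\log n/\log\lambda$, then (3) holds. Apply Theorem 2 with the smallest such $k$ and $t=\sqrt{\log n}$; the last term is $O(1/\delta)$.
- If $2\le k\le c\log n/\log\lambda$, then (3) fails. Take $\delta=n^{1/20}$ in Theorem 4.
- If $\sigma=n^{1/2+\varepsilon}$ with $0<\varepsilon<1/2$ fixed, then by Theorems 2 and 3 the least sufficient $k$ is exactly $2\lceil 1/(2\varepsilon)\rceil$.

### 2.2. Log-concave noise

A random matrix is *isotropic log-concave* if it has a log-concave density on $\mathbb R^{n\times n}$ and its entries are centered, uncorrelated and of variance one. Let $\mathcal L_3$ be the class of such matrices. Let $\mathcal L_4$ be the subclass for which $E$ and $-E$ have the same law.

**Theorem 5 (Log-concave noise).** *Let $m\in\{3,4\}$ and $n\ge2$.*

*(a) If $E\in\mathcal L_m$, $\sigma\ge\mathbb E\|E\|$ and $t\ge1$, then with probability at least $1-t^{-2}$,*
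$$\Theta\le C\left(\frac{rt\sqrt{\log n}}{\delta}+\frac{\|E\|}{\sigma}+\frac{\|E\|^m}{\sigma^{m-1}\delta}\right),$$
*where $C$ is absolute.*

*(b) Let $A$ be any matrix of rank $r\ge2$ with $\sigma\ge C\sqrt n$. There is $E\in\mathcal L_m$ such that, with probability at least $1-C\beta_m^{-2}$,*
$$\|E\|\le C_0\sqrt n\qquad\text{and}\qquad\Theta\ge c\min\{1,\beta_m/\delta\}.$$
*Here $C_0$ is absolute and $C,c>0$ depend only on $r$.*

When the law of the noise is unknown, no other estimator avoids the loss in (b); see Remark 14.

### 2.3. Comparison to other results in the literature

The first two terms of (4) are needed, up to the logarithm, already for independent noise. See [16, Theorem 3] for the second term, and Cheng, Wei and Chen [7] for the first in the symmetric model.

Wang [21] improved the dependence of (3) on the rank and extended it to other norms, for independent Gaussian entries. The bound for general noise in that paper [21, Theorem 9] retains the last term of (2).

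The closest earlier obstruction to (3) is due to Liu, Wang and Wang [12]. For independent entries with unequal variances, they identify a bias governed by the row variances, which disappears when these are equal. In all our examples the entries have identity covariance, so that mechanism is absent. We are not aware of earlier sharp results on the role of the gap for either of our noise classes.

Our upper bounds are short consequences of standard ideas. The reduction to the signal space is as in [3, 16], and expansions in powers of the noise appear in [9, 18]. The main contribution lies in the examples. They borrow Gaussian sign rounding, familiar from Grothendieck's inequality [2], and the classical Riesz product. Theorem 4 also uses a correction lemma of O'Donnell and Zhao [14], which sharpens [1], and an overlap calculation of the kind used in the low-degree method [11].

We treat only square matrices and the leading singular pair. We do not determine the constant in the threshold when $\sigma/\sqrt n=n^{o(1)}$.

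### 2.4. Outline and notation

Section 3 collects the tools. Sections 4–7 prove Theorems 2–5 in order, and Theorem 1 follows from Theorems 2 and 3. Two auxiliary lemmas are proved in Appendix A.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{L^p}$ for moments of random variables. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, the entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. An array of signs is *uniform* if its entries are independent and unbiased. For a symmetric matrix $M$, put
$$[M]=\min_{t\in\mathbb R}\|M-tI\|.$$
This is a seminorm, and it dominates every off-diagonal entry of $M$. The constants $C,c>0$ may change from line to line.

## 3. Basic tools and an overview of the proofs

### 3.1. Linear algebra

For a square matrix $X$, the corresponding script letter denotes its dilation $\mathcal X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. We view $\mathcal E$ as a weighted bipartite graph. Its *vertices* are the rows and columns of $E$, and its *edges* are the entries.

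Let $\mathbf u_i=(u_i,v_i)/\sqrt2$ and $\mathbf u_{r+i}=(u_i,-v_i)/\sqrt2$ for $i\le r$. Then
$$\mathcal A=\mathcal U\mathcal D\mathcal U^T,\qquad \mathcal U=(\mathbf u_1,\dots,\mathbf u_{2r}),\qquad \mathcal D=\operatorname{diag}(\sigma_1,\dots,\sigma_r,-\sigma_1,\dots,-\sigma_r).$$
Let the columns of $\mathcal V$ be an orthonormal basis of $\ker\mathcal A$. For $z>\|E\|$, define the $2r\times2r$ matrix
$$\Xi(z)=\mathcal U^T\mathcal E\mathcal U+\mathcal U^T\mathcal E\mathcal V\,(z-\mathcal V^T\mathcal E\mathcal V)^{-1}\mathcal V^T\mathcal E\mathcal U.\tag{5}$$

**Lemma 6.** *Suppose $\|E\|\le\sigma/8$. Let $z=\widetilde\sigma_1$, which lies in $[7\sigma/8,9\sigma/8]$, and let $\Xi=\Xi(z)$. Then*
$$\Theta\le C\Big(\frac{[\Xi]}{\delta}+\frac{\|E\|}{\sigma}\Big),\qquad\text{and, if }r\ge2,\qquad \Theta\ge\frac{|\Xi_{12}|}{4(\delta+[\Xi])}.$$

*Proof.* Let $\widetilde{\mathbf u}=(\widetilde u_1,\widetilde v_1)/\sqrt2$ and $w=\mathcal U^T\widetilde{\mathbf u}=(w_1,w')$. Since $z\mathcal V^T\widetilde{\mathbf u}=\mathcal V^T\mathcal E\widetilde{\mathbf u}$, we have $\|\mathcal V^T\widetilde{\mathbf u}\|\le\|E\|/z$. In particular $w\ne0$.

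The matrix $z-\mathcal A-\mathcal E$ is positive semidefinite and annihilates $\widetilde{\mathbf u}$. Hence its Schur complement $z-\mathcal D-\Xi$ is positive semidefinite and annihilates $w$. Subtract a scalar from $\Xi$ to obtain $\Xi_0$ with $\|\Xi_0\|=[\Xi]$. Then $w$ is a top eigenvector of $\mathcal D+\Xi_0$, with an eigenvalue $\ell$ satisfying $|\ell-\sigma|\le[\Xi]$. We have
$$(\sigma-\mathcal D)w=(\sigma-\ell+\Xi_0)w.\tag{6}$$
Thus $\delta\|w'\|\le2[\Xi]$.

Put $a=u_1^T\widetilde u_1$ and $b=v_1^T\widetilde v_1$, so that $w_1=(a+b)/2$. The upper bound follows from
$$\Theta^2\le2-a^2-b^2\le2(1-w_1^2)=2\|w'\|^2+2\|\mathcal V^T\widetilde{\mathbf u}\|^2.$$

For the lower bound we may assume $\Theta\le1/2$, because $|\Xi_{12}|\le[\Xi]$. Then
$$7\sigma/8\le\widetilde u_1^T\widetilde A\widetilde v_1\le\sigma ab+\sigma\Theta^2+\sigma/8,$$
so $ab>0$. Therefore $w_1^2\ge1-\Theta^2$ and $\|w'\|\le\Theta$. The second coordinate of (6) gives $|\Xi_{12}||w_1|\le(\delta+2[\Xi])\|w'\|$, which completes the proof. ∎

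### 3.2. Resolvent

Define
$$M_j=\mathcal U^T\mathcal E^j\mathcal U,\qquad F(z)=\sum_{j\ge1}z^{1-j}M_j.$$

**Lemma 7.** *If $z>0$ and $z\ge7\|E\|$, then $\Xi=\Xi(z)$ and $F=F(z)$ satisfy*
$$[\Xi]\le2[F],\qquad |\Xi_{12}|\ge\tfrac12|F_{12}|-2[F]^2/z.$$

*Proof.* The Schur complement formula and the Neumann series give
$$(z-\Xi)^{-1}=\mathcal U^T(z-\mathcal E)^{-1}\mathcal U=(z+F)/z^2.$$
Write $F=tI+F_0$, where $t$ is the midpoint of the spectrum of $F$. Then $\|F_0\|=[F]$ and $|t|+\|F_0\|=\|F\|\le z/6$. With $y=z+t$,
$$\Xi=\Big(z-\frac{z^2}{y}\Big)I+\frac{z^2}{y^2}F_0-\frac{z^2}{y^2}F_0^2(y+F_0)^{-1}.$$
Here $36/49\le z^2/y^2\le36/25$, and the last term has norm at most $2[F]^2/z\le[F]/3$. ∎

Lemmas 6 and 7 give a deterministic inequality. For every $m\ge1$,
$$\Theta\le C\left(\frac1\delta\sum_{j<m}\Big(\frac2\sigma\Big)^{j-1}[M_j]+\frac{\|E\|}{\sigma}+\frac{\|E\|}{\delta}\Big(\frac{2\|E\|}{\sigma}\Big)^{m-1}\right).\tag{7}$$
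The constant is absolute. No assumption on $\|E\|$ is needed, since (7) is trivial when $\|E\|>\sigma/8$.

In the other direction we have the following criterion.

**Proposition 8.** *Let $m,r\ge2$. Suppose that, for some $K\ge1$,*

1. *$\mathbb P(\|E\|>K\sqrt n)\le K/n$;*
2. *$\mathbb E\,[M_j]^2\le Kn^{j-1}$ for $1\le j<m$;*
3. *$\mathbb P(|(M_m)_{12}|<n^{m/2}/K)\le K/n$.*

*There are $C,c>0$, depending only on $m$ and $K$, such that if $\sigma\ge C\sqrt n$, then with probability at least $1-C\beta_m^{-2}$,*
$$c\min\{1,\beta_m/\delta\}\le\Theta\le C(\beta_m/\delta+\sqrt n/\sigma).$$

*Proof.* Note that $\beta_m\le\sqrt n$. Discard the exceptional events in conditions 1 and 3, and let $z=\widetilde\sigma_1$. The term $j=m$ of $F(z)$ has norm at most $C_1\beta_m$, and its $(1,2)$ entry has modulus at least $c_1\beta_m$. The terms with $j>m$ have total norm at most $C_1\beta_m\sqrt n/\sigma$. By condition 2 and Chebyshev's inequality, outside an event of probability $O(\beta_m^{-2})$,
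$$\sum_{j<m}z^{1-j}[M_j]\le\sum_{j<m}n^{(1-j)/2}[M_j]\le c_1\beta_m/4.$$
If $\sigma/\sqrt n$ is large enough, we obtain $|F_{12}|\ge c_1\beta_m/2$, $[F]=O(\beta_m)$ and $2[F]^2/z\le c_1\beta_m/8$. Now apply Lemmas 7 and 6. ∎

### 3.3. Additional tools

We use the following published facts.

**(F1)** If an $n\times n$ matrix $X$ has independent entries, each standard Gaussian or zero, then $\mathbb P(\|X\|>2\sqrt n+t)\le e^{-t^2/2}$. For these matrices and for uniform sign matrices, $(\mathbb E\|X\|^p)^{1/p}\le C\sqrt n$ when $1\le p\le4n$. See [19].

**(F2)** If $g$ is a standard Gaussian vector and $p\ge2$, then $\|f(g)-\mathbb Ef(g)\|_{L^p}\le C\sqrt p\,(\mathbb E\|\nabla f(g)\|^p)^{1/p}$ [17].

**(F3)** An isotropic log-concave law on $\mathbb R^N$, $N\ge2$, satisfies $\operatorname{Var}f\le C\log N\cdot\mathbb E\|\nabla f\|^2$ [10]. Under such a law, the $L^4$ and $L^1$ norms of any norm are comparable up to an absolute constant [4].

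**(F4)** A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq\alpha I$, satisfies $\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|^2$ [5].

For unit vectors $x,y$, differentiation gives
$$\|\nabla_E(x^T\mathcal E^jy)\|_F\le j\|E\|^{j-1}.\tag{8}$$

**Lemma 9.** *Let $W$ be an $n\times n$ matrix with independent entries, each standard Gaussian or zero. If $x,y$ are unit vectors, $p\ge2$ and $pj\le n$, then*
$$\|x^T\mathcal W^jy-\mathbb E\,x^T\mathcal W^jy\|_{L^p}\le C^j\sqrt p\,n^{(j-1)/2}.$$
*If all entries are Gaussian, then $\mathbb E\mathcal W^j$ is a multiple of the identity.*

*Proof.* The inequality follows from (8), (F1) and (F2). By orthogonal invariance, $\mathbb E\mathcal W^j$ has scalar diagonal blocks and zero off-diagonal blocks. The diagonal blocks have equal size and equal trace. ∎

For signs $\epsilon=(\epsilon_e)$, write $\chi_S(\epsilon)=\prod_{e\in S}\epsilon_e$. The signs are unbiased and $k$-wise independent exactly when $\mathbb E\chi_S=0$ for $1\le|S|\le k$. The next lemma is the form of the result of [14] that we need.

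**Lemma 10.** *Let $\mathsf P$ be a law on $\{\pm1\}^N$, and put*
$$\varepsilon=e^k\Big(\sum_{1\le|S|\le k}(\mathbb E_{\mathsf P}\chi_S)^2\Big)^{1/2}.$$
*There is a law $\mathsf P'\ge\mathsf P/(1+\varepsilon)$ under which the signs are unbiased and $k$-wise independent.*

For a $d\times d$ matrix $X$, put $H(X)=XX^T/d$.

**Lemma 11.** *Suppose that each of $X,X'\in\mathbb R^{d\times d}$ and $y,y'\in\mathbb R^d$ is a uniform sign array or a standard Gaussian array. Suppose that the $d^2+d$ pairs $(X_{ab},X'_{ab})$ and $(y_a,y'_a)$ are mutually independent. Let $Z=y^TH(X)^iH(X')^jy'$. If $p\ge2$ and $p(i+j)\le d$, then*
$$\|Z-\mathbb EZ\|_{L^p}\le p^2C^{i+j+1}\sqrt d.$$

### 3.4. Overview of the proofs

By (7), the gap matters only to the extent that the matrices $M_j$ fail to be scalar. The variance of an entry of $M_j$ involves at most $2j$ entries of $E$ at a time. So $k$-wise independence controls $M_j$ for $j\le k/2$, which gives Theorem 2.

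For Theorem 3 we must make the next matrix $M_m$ larger than its usual fluctuation by a factor $\sqrt n$, without changing the law of any $2m-1$ entries. We place $m$ biased blocks along a path and hide each bias behind random vertex signs. These signs cancel along walks that cross all the blocks.

The constants in that construction deteriorate too quickly for $k\asymp\log n$. In Theorem 4 we instead bias one column towards a high-degree function of the other entries, and then apply Lemma 10.

For log-concave noise, the variances are controlled by (F3), so only the means of the $M_j$ matter. We make the first unconstrained mean large by tilting a Gaussian density.

## 4. Proof of Theorem 2

Let $j\le k/2$, and let $p$ be the largest even integer not exceeding $k/j$. Then $p\ge2$ and $k/2\le pj\le k$.

Polynomials of degree at most $k$ have the same expectation under $E$ as under independent Gaussian noise. Hence $\mathbb EM_j$ is scalar, and the $L^p$ bound of Lemma 9 applies to each entry of $M_j$. By Markov's inequality,
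$$\mathbb P\Big(|(M_j-\mathbb EM_j)_{ab}|>te^{4j}C^j\sqrt k\,n^{(j-1)/2}\Big)\le(te^{4j})^{-p}\le t^{-2}e^{-2k}.$$
There are at most $2kr^2\le e^kr^2$ triples $(j,a,b)$. So with probability at least $1-r^2t^{-2}e^{-k}$,
$$[M_j]\le2rt\sqrt k\,(e^4C)^jn^{(j-1)/2}\qquad\text{for all }j\le k/2.$$
Insert this in (7) with $m=\lfloor k/2\rfloor+1$. When $\sigma/\sqrt n$ exceeds a large absolute constant, the sum is geometric and is $O(rt\sqrt k)$. ∎

## 5. Proof of Theorem 3

Constants in this section may depend on $k$ and $r$. We may assume that $n$ is large, since otherwise the probability bound is vacuous. Note that $m\ge2$ and $k\le2m-1$.

### 5.1. Biased blocks

Let $B$ be a random sign matrix, and let $D$ be an independent diagonal matrix of uniform signs. Call $B$ *left-balanced* if $DB$ is uniform, and *right-balanced* if $BD$ is uniform.

**Lemma 12.** *Let $d$ be large.*

*(a) There is a $d\times d$ random sign matrix $B$, both left- and right-balanced, with $\mathbb EB=\mu\mathbf 1\mathbf 1^T$ and $\mu\asymp d^{-1/2}$.*

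*(b) For every unit vector $a\in\mathbb R^d$, there is a right-balanced $d\times d$ random sign matrix $B$ with $\mathbb EB=e^{-1/2}a\mathbf 1^T$.*

*In both cases $\operatorname{Var}(x^TBy)\le C\|x\|^2\|y\|^2$ for all $x,y$.*

*Proof.* (a) Let $R$ be a uniform sign matrix. By (F1), choose $\tau\asymp d^{-1/2}$ with $\mathbb P(\|\tau R\|>1)\le e^{-d}$. Set $K=\tau R$ if $\|\tau R\|\le1$, and $K=0$ otherwise. Given $R$, let $(g,h)$ be a centered Gaussian vector with covariance $\begin{pmatrix}I&K\\K^T&I\end{pmatrix}$. Define
$$B_{ij}=\operatorname{sgn}(g_i)\,R_{ij}\,\operatorname{sgn}(h_j).$$

The vector $h$ by itself is independent of $R$, so the matrix $(R_{ij}\operatorname{sgn}h_j)$ is uniform. Independent row signs absorb the factors $\operatorname{sgn}g_i$. Thus $B$ is left-balanced, and in the same way it is right-balanced. Its law is invariant under row and column permutations. The arcsine formula for Gaussian signs gives
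$$\mu=\mathbb EB_{11}=\tfrac2\pi\arcsin(\tau)\,\mathbb P(\|\tau R\|\le1)=\tfrac2\pi\tau+O(\tau^3).$$

The product of two distinct entries in one row is unchanged by row signs, so it has mean zero. The same holds for columns.

It remains to compute $\mathbb EB_{11}B_{22}$. The conditional mean of $\operatorname{sgn}(g_1g_2h_1h_2)$ is a function $q$ of the upper left $2\times2$ corner of $K$. This function is smooth near zero, and it changes sign when a row or a column of the corner is negated. Hence the only monomials of degree below four in its Taylor expansion are $K_{11}K_{22}$ and $K_{12}K_{21}$. Evaluating on diagonal and antidiagonal corners gives
$$q=(2/\pi)^2(K_{11}K_{22}+K_{12}K_{21})+O(\tau^4).$$
Multiplying by $R_{11}R_{22}$ and averaging yields $\mathbb EB_{11}B_{22}=\mu^2+O(d^{-2})$.

The covariance matrix of the $d^2$ entries therefore has absolute row sums at most $1+2d\mu^2+O(1)$. This proves the variance bound.

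(b) On $\{\pm1\}^d$, consider the function
$$f(\epsilon)=e^{-1/2}\operatorname{Im}\prod_{j=1}^d(1+\mathrm i\,a_j\epsilon_j).$$
It is odd, it satisfies $|f|\le1$, and $\mathbb E\,\epsilon_jf(\epsilon)=e^{-1/2}a_j$ under the uniform law. Let the columns of $B$ be independent with density $1+f$. Since $f$ is odd, multiplying a column by an independent unbiased sign makes it uniform. Since the density is at most $2$, the variance bound holds with $C=2$. ∎

### 5.2. The noise matrix

Let $d=\lfloor n/m\rfloor$. We choose disjoint sets of vertices $L_0,\dots,L_m$, each of size $d$. The set $L_j$ consists of rows when $j$ is even and of columns when $j$ is odd. The edges between $L_{j-1}$ and $L_j$ form *block $j$*.

Put $T=\mathbf u_1\mathbf u_2^T+\mathbf u_2\mathbf u_1^T$. Its row–column part and its row–row part each have squared Frobenius norm $1/2$. The diagonal of the row–row part contributes $\sum_iu_1(i)^2u_2(i)^2\le1/4$. Averaging over all choices of the layers, we find a choice for which the submatrix $T_0$ indexed by $L_0\times L_m$ satisfies $\|T_0\|_F^2\ge(d/n)^2/4$. As $T_0$ has rank at most two, there are unit vectors $a\in\mathbb R^{L_0}$ and $b\in\mathbb R^{L_m}$ with
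$$a^TT_0b\ge c.\tag{9}$$

Take independent matrices $B_1,\dots,B_m$, with $B_j$ indexed by $L_{j-1}\times L_j$, as follows:

- $B_1$ is given by Lemma 12(b) with the vector $a$;
- $B_2,\dots,B_{m-1}$ are given by Lemma 12(a);
- $B_m^T$ is given by Lemma 12(b) with the vector $b$.

Independently, take uniform signs $s$ and $\xi_v$ for $v\in L_1\cup\dots\cup L_{m-1}$. Set $\xi_v=1$ on $L_0$ and $\xi_v=s$ on $L_m$. For an edge $e=vw$ with $v\in L_{j-1}$ and $w\in L_j$, define
$$\epsilon_e=\xi_v\,(B_j)_{vw}\,\xi_w.$$
Give all other edges independent unbiased signs. Finally, let $E_e=\epsilon_e|g_e|$, where the $g_e$ are further independent standard Gaussians.

**Lemma 13.** *If $S\neq\emptyset$ and $\mathbb E\chi_S(\epsilon)\ne0$, then $S$ contains at least two edges of every block.*

*Proof.* The set $S$ must lie in the union of the blocks. Let $S_j$ be its part in block $j$. Then
$$\mathbb E\chi_S(\epsilon)=\mathbb E\prod_v\xi_v^{\deg_S(v)}\cdot\prod_{j=1}^m\mathbb E\chi_{S_j}(B_j).$$
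So every vertex of $L_1\cup\dots\cup L_{m-1}$ has even degree in $S$, and $|S_m|$ is even. Summing degrees over $L_j$ shows that $|S_j|+|S_{j+1}|$ is even. Hence every $|S_j|$ is even.

Suppose that $S_j\ne\emptyset$ and $j<m$. If all vertices of $L_j$ had even degree in $S_j$, then $\chi_{S_j}(B_j)=\chi_{S_j}(B_jD)$ would have mean zero, because $B_j$ is right-balanced. So some vertex of $L_j$ has odd degree in $S_j$, and therefore $S_{j+1}\ne\emptyset$. In the same way, if $j>1$, left balance gives $S_{j-1}\ne\emptyset$. Thus every $S_j$ is nonempty. ∎

It follows that the entries of $E$ are $(2m-1)$-wise independent standard Gaussians. It also follows that
$$\text{the entries outside any one block are jointly independent.}\tag{10}$$

### 5.3. Verification of the criterion

We check the three conditions of Proposition 8.

*Condition 1.* By (10), block 1 and its complement each have independent entries. By (F1),
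$$\|E\|\le2\sqrt n+2\sqrt d+\tfrac12\sqrt n\le4\sqrt n$$
with probability at least $1-2e^{-cn}$.

*Condition 2.* For $j<m$, the mean and the entrywise variances of $M_j$ are the same as for independent noise. Apply Lemma 9.

*Condition 3.* For $I\subset\{1,\dots,m\}$, let $\mathcal E_I$ be obtained from $\mathcal E$ by setting the blocks in $I$ to zero. Expand $(M_m)_{12}=\mathbf u_1^T\mathcal E^m\mathbf u_2$ as a sum over walks, and let $Z$ be the contribution of the walks that use every block. By inclusion–exclusion,
$$(M_m)_{12}=Z+Z',\qquad Z'=\sum_{I\ne\emptyset}(-1)^{|I|+1}\,\mathbf u_1^T\mathcal E_I^m\mathbf u_2.$$
By (10), each summand of $Z'$ has the same law as for independent noise. For independent noise, $(M_m)_{12}$ and $Z$ both have mean zero. Hence $\mathbb EZ'=0$, and Lemma 9 gives $\mathbb E(Z')^2\le Cn^{m-1}$.

A walk of length $m$ that uses every block runs straight from $L_0$ to $L_m$, or the reverse. The interior signs $\xi_v$ cancel along it. Writing $G_j$ for the matrix $B_j$ with its entries multiplied by the corresponding $|g_e|$, we get
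$$sZ=\langle T_0,\,G_1\cdots G_m\rangle.$$
The $G_j$ are independent, with means $\overline G_j=\sqrt{2/\pi}\,\mathbb EB_j$. By Lemma 12 and (9),
$$\mathbb E(sZ)=(2/\pi)^{m/2}e^{-1}\mu^{m-2}d^{m-1}\,a^TT_0b\ \ge\ cn^{m/2}.$$

Each $\|G_j\|$ is distributed as the norm of a $d\times d$ Gaussian matrix, because $B_j$ is balanced on at least one side. Conditioning on $B_j$ and using Lemma 12 gives $\operatorname{Var}(x^TG_jy)\le C\|x\|^2\|y\|^2$. Now write
$$G_1\cdots G_m-\overline G_1\cdots\overline G_m=\sum_{j=1}^mG_1\cdots G_{j-1}(G_j-\overline G_j)\overline G_{j+1}\cdots\overline G_m.$$
Test the $j$th summand against two unit vectors and condition on $G_1,\dots,G_{j-1}$. The second moment is at most $Cn^{m-1}$. Since $T_0$ has rank at most two and norm at most one, $\operatorname{Var}(sZ)\le Cn^{m-1}$.

Chebyshev's inequality, applied to $sZ$ and $Z'$, gives condition 3. Proposition 8 now proves the theorem. ∎

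## 6. Proof of Theorem 4

Put $d=n-2$ and $\tau=n^{-2/5}$. We take the constant $c$ in the theorem so small that $n$ is large and
$$(C\lambda^2)^k\le n^{1/200}\tag{11}$$
for each absolute constant $C$ below. As before, $E_e=\epsilon_e|g_e|$ with independent Gaussian magnitudes, so we need only specify the signs.

*Step 1. A biased column.* Let $R$ be the array of signs in the lower right $d\times d$ corner. Let $\zeta$ and $\zeta'$ be the last $d$ signs of the first and second columns. We take all signs other than $\zeta'$ to be uniform.

Expand $H(R)^k$ as a sum over walks of length $2k$, and let $\Phi(R)$ be the contribution of the walks that repeat no edge. Put
$$h=\Phi(R)\zeta.$$
Each coordinate of $h$ is a homogeneous multilinear polynomial of degree $2k+1$ in $(R,\zeta)$, with nonnegative coefficients.

Let $\eta$ be a matrix of independent signs of mean $t\in[-1,1]$. Then $P(t)=\mathbb E_\eta H(R\circ\eta)^k$ is a polynomial in $t$ of degree at most $2k$, and its coefficient of $t^{2k}$ is $\Phi(R)$. Taking finite differences,
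$$\Phi(R)=\frac{k^{2k}}{(2k)!}\sum_{l=0}^{2k}(-1)^l\binom{2k}{l}P(1-l/k).$$
So there are deterministic weights $\omega_\eta$, indexed by sign matrices, with
$$h=\sum_\eta\omega_\eta\,H(R\circ\eta)^k\zeta,\qquad\sum_\eta|\omega_\eta|\le\frac{(2k)^{2k}}{(2k)!}\le e^{2k}.\tag{12}$$

By (12), (F1) and Khintchine's inequality,
$$\|h_i\|_{L^p}\le C^k\sqrt p\qquad(2\le p\le\sqrt n).\tag{13}$$
For $p=\sqrt n$ this gives $\|\tau h_i\|_{L^p}\le1/e$. Hence the event $\Omega=\{\|\tau h\|_\infty\le1\}$ has probability at least $1-ne^{-\sqrt n}$.

Given the other signs, let the $\zeta'_i$ be independent with means $\tau h_i1_\Omega$. Call the resulting law of all the signs $\mathsf P$.

*Step 2. Correction to exact independence.* A nonempty set of entries has $\mathbb E_{\mathsf P}\chi_S=0$ unless it consists of a nonempty set $I$ of entries of $\zeta'$ and a set $J$ of entries of $(R,\zeta)$. In that case the mean is
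$$\tau^{|I|}\,\mathbb E(h_I1_\Omega\chi_J),\qquad h_I=\prod_{i\in I}h_i.$$
Consider the vector of these means over $|S|\le k$. By Parseval's identity, Hölder's inequality and (13), deleting $1_\Omega$ changes it by a vector of squared length at most $n^k\mathbb P(\Omega^c)^{1/2}\le n^{-1}$.

Let $\rho=n^{-1/(4k)}$. Obtain $(R^*,\zeta^*)$ from $(R,\zeta)$ by multiplying the entries by independent signs of mean $\rho$, and let $h^*=\Phi(R^*)\zeta^*$. For any function $f$ of $(R,\zeta)$, with $f^*=f(R^*,\zeta^*)$,
$$\mathbb E(ff^*)=\sum_J\rho^{|J|}(\mathbb Ef\chi_J)^2\ge0.$$
In particular, every term in the expansion of $\mathbb E\langle h,h^*\rangle^l$ is nonnegative. Therefore
$$\sum_{1\le|I|\le k}\ \sum_{|J|\le k}\tau^{2|I|}(\mathbb Eh_I\chi_J)^2\le\rho^{-k}\sum_{l=1}^k\tau^{2l}\,\mathbb E\langle h,h^*\rangle^l.\tag{14}$$

By homogeneity and (13),
$$\mathbb E\langle h,h^*\rangle=\rho^{2k+1}\mathbb E\|h\|^2\le C^k\sqrt n.$$
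By (12) and Lemma 11, the centered $L^k$ norm of $\langle h,h^*\rangle$ is also at most $C^k\sqrt n$. So the right side of (14) is at most
$$n^{1/4}\sum_{l\ge1}(C^kn^{-3/10})^l\le2C^kn^{-1/20}.$$

By (11), Lemma 10 applies with $\varepsilon\le n^{-1/50}$. We define $E$ using the corrected law $\mathsf P'$, so its entries are $k$-wise independent standard Gaussians. Since $\mathsf P'\ge\mathsf P/(1+\varepsilon)$, it suffices to prove the conclusion of the theorem under $\mathsf P$.

*Step 3. The form of $\Xi$.* Let $X$ be the lower right $d\times d$ corner of $E$. Let $y_1,y_2$ be the last $d$ entries of the first two columns, and $y_3,y_4$ those of the first two rows. We also regard them as vectors on the $2d$ vertices of $\mathcal X$.

The entries outside $y_2$ are independent, and $\|y_2\|$ is the length of a standard Gaussian vector. So with probability $1-O(e^{-cn})$ we have $\|E\|\le4\sqrt n$ and $\|X\|\le3\sqrt n$.

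Use the basis $e_1,\dots,e_4$ of the signal space given by the first two column vertices followed by the first two row vertices. In this basis, (5) reads
$$\Xi(z)=\mathcal E_0+\sum_{j\ge0}z^{-j-1}\big(y_a^T\mathcal X^jy_b\big)_{a,b=1}^4,$$
where $\mathcal E_0$ comes from the upper left $2\times2$ corner of $E$.

The conditional mean of $y_2$ given the other entries is $\bar y=\sqrt{2/\pi}\,\tau h1_\Omega$. By (11) and (13), $\mathbb E\|\bar y\|^4\le n$. Conditionally, the coordinates of $y_2-\bar y$ are independent and centered, with variances $1-\bar y_i^2$ and bounded fourth moments. The vectors $y_1,y_3,y_4$ are independent standard Gaussian vectors, independent of $X$.

Let $Q$ be a symmetric matrix determined by $X$, with $\|Q\|\le q$, whose two diagonal blocks have equal trace. The variance formulas for linear and quadratic forms in independent variables give
$$\Big\|y_a^TQy_b-\tfrac12(\operatorname{tr}Q)\,1_{a=b}-(y_1^TQ\bar y)\,1_{\{a,b\}=\{1,2\}}\Big\|_{L^2}\le Cq\sqrt n.$$
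Apply this to $Q=\mathcal X^j1_{\|X\|\le3\sqrt n}$, and sum the absolute errors with weights $(7\sigma/8)^{-j-1}$. The sum has bounded $L^2$ norm. So with probability $1-O(n^{-1/25})$, simultaneously for all $z\ge7\sigma/8$,
$$\big[\,\Xi(z)-\gamma(z)(e_1e_2^T+e_2e_1^T)\,\big]\le n^{1/50},\qquad\gamma(z)=y_1^T(z-\mathcal X)^{-1}\bar y.\tag{15}$$

*Step 4. The size of $\gamma$.* On $\Omega$,
$$\gamma(z)=\sqrt{\frac2\pi}\,\frac\tau z\sum_{j\ge0}\Big(\frac d{z^2}\Big)^jZ_j,\qquad Z_j=y_1^TH(X)^jh.$$
Each $Z_j$ is a polynomial with nonnegative coefficients in uniform signs and independent magnitudes. Hence $\mathbb EZ_j\ge0$. For $j=k$, keep only the terms in which a self-avoiding walk of $H(X)^k$ is paired with its reversal in $\Phi(R)$. This gives
$$\mathbb EZ_k\ge(2/\pi)^{k+1/2}d^{-2k}(d-k)^{2k+1}\ge C^{-k}n.$$

By (12) and Lemma 11, $\|Z_j-\mathbb EZ_j\|_{L^2}\le C^{j+k}\sqrt n$ for $j\le\sqrt n$. Since $\lambda$ is large, Markov's inequality shows that with probability $1-O(n^{-1/50})$,
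$$\sum_{j\le\sqrt n}\Big(\frac d{(7\sigma/8)^2}\Big)^j|Z_j-\mathbb EZ_j|\le n^{3/5}.$$
On $\Omega\cap\{\|E\|\le4\sqrt n\}$, the terms with $j>\sqrt n$ contribute at most $Cn^22^{-\sqrt n}$. By (11), the series is therefore at least $n^{0.99}$ for all $z\in[7\sigma/8,9\sigma/8]$. Consequently
$$\gamma(z)\ge n^{0.09}/(2\lambda)\ge n^{1/20}.$$

Return to the basis $\mathcal U$. By (15), $|\Xi_{12}|\ge\gamma/2-n^{1/50}\ge\gamma/4$ and $[\Xi]\le2\gamma$. Lemma 6 completes the proof. ∎

## 7. Proof of Theorem 5

*Part (a).* Isotropy gives $\mathbb EM_1=0$ and $\mathbb EM_2=nI$. If $E\in\mathcal L_4$, then also $\mathbb EM_3=0$. By (8) and (F3), for $j<m$,
$$\mathbb E\,[M_j]^2\le\mathbb E\|M_j-\mathbb EM_j\|_F^2\le Cr^2\log n\,(\mathbb E\|E\|)^{2j-2}.$$
Since $\sigma\ge\mathbb E\|E\|$, the sum in (7) has $L^2$ norm at most $Cr\sqrt{\log n}$. Apply Chebyshev's inequality.

*Part (b).* We may assume that $n$ is large. The class $\mathcal L_m$ is invariant under orthogonal multiplication on either side, so we may also assume that $A$ is diagonal. The singular vectors can then be identified with vertices.

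Let $d=\lfloor n/4\rfloor$ and $\theta=1/100$. For $m$-tuples $X=(X_1,\dots,X_m)$ of $d\times d$ matrices, put
$$P(X)=d^{1-m/2}\operatorname{tr}(X_1\cdots X_m),\qquad\mathcal K=\{X:\ \|X_j\|\le4\sqrt d\text{ for all }j\}.$$
Let $X$ have density proportional to
$$\exp\Big(-\frac12\sum_j\|X_j\|_F^2+\theta P(X)\Big)1_{\mathcal K}(X).$$
On the convex set $\mathcal K$, the Hessian of $P$ has norm at most $(m-1)4^{m-2}\le48$. So the density is log-concave, and (F4) applies with $\alpha=1/2$.

We first show that
$$\mathbb EP(X)\ge cd^2.\tag{16}$$
Let $W=(W_1,\dots,W_m)$ be standard Gaussian, and put $\psi(t)=\log\mathbb E\,e^{tP(W)}1_{\mathcal K}(W)$. This function is convex and $\psi(0)\le0$, so $\mathbb EP(X)=\psi'(\theta)\ge\psi(\theta)/\theta$.

Write $P(W)=\langle N,W_m\rangle$, where $N=d^{1-m/2}(W_1\cdots W_{m-1})^T$. The variable $\|N\|_F^2$ has mean $d^2$ and, by (F1) and (F2), variance $O(d^2)$. So with probability at least $1/2$, we have $\|N\|_F^2\ge d^2/2$ and $\|W_j\|\le3\sqrt d$ for all $j<m$. On this event $\|\theta N\|\le\sqrt d$. Integrating over $W_m$ alone then gives
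$$\mathbb E\,e^{\theta\langle N,W_m\rangle}1_{\|W_m\|\le4\sqrt d}=e^{\theta^2\|N\|_F^2/2}\,\mathbb P(\|W_m+\theta N\|\le4\sqrt d)\ge\tfrac12e^{\theta^2d^2/4}.$$
Hence $\psi(\theta)\ge\theta^2d^2/4-\log4$, which proves (16).

The law of $X$ is invariant under cyclic shifts, and under $X_j\mapsto O_{j-1}^TX_jO_j$ for orthogonal matrices with $O_0=O_m$. Take the $O_j$ to be signed permutations. Since $m\ge3$, we find that the entries of $X$ are centered and uncorrelated, with a common variance $\kappa$. By (F4), $\kappa\le2$. Since $|P|\le16\|X_1\|_F\|X_2\|_F$ on $\mathcal K$, (16) gives $\kappa\ge c$. Invariance and (16) also give
$$\mathbb E(X_1\cdots X_m)_{11}\ge cd^{m/2}.\tag{17}$$

Choose disjoint layers $L_0,\dots,L_m$ of size $d$, alternating between rows and columns. Let $u_1$ be the first vertex of $L_0$. Let the first vertex of $L_m$ be $v_2$ if $m=3$, and $u_2$ if $m=4$. Keep the other two of the vertices $u_1,u_2,v_1,v_2$ outside the layers. Define the $L_{j-1}\times L_j$ submatrix of $\mathcal E$ to be $X_j/\sqrt\kappa$, and give all other edges independent standard Gaussian weights.

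The matrix $E$ is isotropic log-concave. When $m=4$ the polynomial $P$ is even, so $E\in\mathcal L_m$ in both cases. By the definition of $\mathcal K$ and (F1), $\|E\|\le C_0\sqrt n$ with probability $1-e^{-cn}$, and $\mathbb E\|E\|^6\le Cn^3$. By (F4) and (8), each entry of $M_j$ has variance at most $Cn^{j-1}$ for $j\le m$. Together with the means computed in part (a), this verifies conditions 1 and 2 of Proposition 8.

For condition 3, expand $(M_m)_{12}$ over walks of length $m$ from $\{u_1,v_1\}$ to $\{u_2,v_2\}$. The edges that such a walk uses an odd number of times contain a path between its endpoints. If the walk has nonzero expectation, all these edges lie in the blocks. The path then runs from $L_0$ to $L_m$, so it is the whole walk. By (17),
$$\mathbb E(M_m)_{12}=\tfrac12\kappa^{-m/2}\,\mathbb E(X_1\cdots X_m)_{11}\ge cn^{m/2}.$$
Chebyshev's inequality gives condition 3, and Proposition 8 completes the proof. ∎

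**Remark 14 (Other estimators).** In part (b), suppose that $\beta_m$, $\delta/\beta_m$ and $\sigma/\sqrt n$ exceed a large constant. Proposition 8 then gives $c\beta_m/\delta\le\Theta\le1/2$ with probability at least $2/3$.

Let $O,O'$ be independent Haar orthogonal matrices, independent of $E$, and give an arbitrary estimator the input $O\widetilde AO'^T$. Put $Q=I-2\widetilde u_1\widetilde u_1^T$ and $Q'=I-2\widetilde v_1\widetilde v_1^T$. Replacing $(O,O')$ by $(OQ,O'Q')$ preserves both the input and the law of $(O,O',E)$. When $\Theta\le1/2$, it moves one of the targets $Ou_1$, $O'v_1$ through an angle whose sine is at least $\Theta$.

By the triangle inequality, the estimator errs by at least $c\beta_m/(2\delta)$ with probability at least $1/3$. The same must hold for some fixed $O,O'$, and the noise $OEO'^T$ again belongs to $\mathcal L_m$.

## Appendix A. Proofs of Lemmas 10 and 11

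### A.1. Proof of Lemma 10

Here $\mathbb E$ refers to the uniform law. Every polynomial $f$ of degree at most $k$ on the cube satisfies $\|f\|_{L^2}\le e^k\|f\|_{L^1}$ [13, Theorem 9.22]. By Cauchy–Schwarz,
$$|\mathbb E_{\mathsf P}f-\mathbb Ef|\le\varepsilon\|f\|_{L^1}.$$
The Hahn–Banach theorem gives a function $w$ with $|w|\le\varepsilon$ and $\mathbb E(fw)=\mathbb E_{\mathsf P}f-\mathbb Ef$ for all such $f$. If $\varphi$ is the density of $\mathsf P$, put
$$\varphi'=\frac{\varphi+\varepsilon-w}{1+\varepsilon}.$$
Then $\varphi'\ge\varphi/(1+\varepsilon)$, and $\mathbb E(f\varphi')=\mathbb Ef$ whenever $\deg f\le k$. So $\varphi'$ is the density of the required law. ∎

### A.2. Proof of Lemma 11

Put $Q=H(X)^iH(X')^j$. By (F1) and Cauchy–Schwarz, $(\mathbb E\|Q\|^p)^{1/p}\le C^{i+j}$.

View $Z$ as a function of $2d$ independent variables: the $d$ pairs of corresponding columns of $X,X'$, and the $d$ pairs $(y_a,y'_a)$. Let $Z^{(l)}$ be obtained by resampling the $l$th variable. Burkholder's inequality [6] bounds the $L^p$ norm of a martingale by $p$ times that of its square function. With the inequalities of Minkowski and Jensen, it gives
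$$\|Z-\mathbb EZ\|_{L^p}\le p\Big(\sum_{l=1}^{2d}\|Z-Z^{(l)}\|_{L^p}^2\Big)^{1/2}.$$

For fixed unit vectors $a,b$, the Cauchy–Schwarz and Khintchine inequalities give $\|(a^Ty)(b^Ty')\|_{L^p}\le Cp$.

Resampling a pair of columns changes $Q$ by a matrix of rank at most $2(i+j)$, independent of $(y,y')$. Its singular value decomposition therefore gives
$$\|Z-Z^{(l)}\|_{L^p}\le Cp(i+j)C^{i+j}.$$

Resampling $(y_a,y'_a)$, to obtain vectors $\hat y,\hat y'$, changes $Z$ by
$$(y_a-\hat y_a)(Qy')_a+(Q^T\hat y)_a(y'_a-\hat y'_a).$$
By the same two inequalities, this has $L^p$ norm at most $Cp\,C^{i+j}$. Summing over $l$ proves the lemma. ∎
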